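\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\sR}{\mathsf R}

\begin{document}
\title{Pairwise quantum Doeblin coefficients: Upper bounds on contraction coefficients with guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
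\maketitle

\begin{abstract}
Quantum Doeblin coefficients bound the trace distance contraction coefficient by a semidefinite program. They can, however, be off by a factor quadratic in the input dimension $d$, and they can miss strict contraction altogether. For finite-dimensional channels, we study a sequence of semidefinite bounds in which the minorizing term may depend on $k$ copies of the two inputs. Each is at least as good as the Doeblin bound and its hermitian and transpose variants. The first level has polynomial size and is always within a factor $\sqrt{8(d+1)}$ of the true value. Level $k\le d$ is within a factor $O(\sqrt{d/k})$, where the previous guarantee was of order $d/k$. Moreover, one fixed level detects every strictly contractive channel of given dimensions: it suffices to take $k\ge d$, or $k>(b+1)^2/4$ for output dimension $b$. Examples in infinitely many dimensions show that the factor $\sqrt{d/k}$ and the level $d$ are optimal for this sequence up to constants.
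\end{abstract}

\section{Introduction}

Two overlaps describe how much a classical channel $P_{Y|X}$ forgets about its input. The one due to Doeblin~\cite{doeblin} compares all inputs at once,
\begin{align}
\alpha(P_{Y|X})=\sum_y\min_x P_{Y|X}(y|x).
\end{align}
The one due to Dobrushin~\cite{dobrushin} compares them two at a time and determines the contraction coefficient of the total variation distance exactly,
\begin{align}
1-\eta_{\tr}(P_{Y|X})=\min_{x,x'}\sum_y\min\{P_{Y|X}(y|x),P_{Y|X}(y|x')\}. \label{Eq:Dobrushin}
\end{align}
For a quantum channel $\cN$, the first overlap becomes a semidefinite program (SDP). Building on Wolf~\cite{wolf}, Hirche~\cite{hirche} developed hermitian and transpose versions of it. The strongest bound of that work is
\begin{align}
\eta_{\tr}(\cN)\le 1-\max\{\alpha^H(\cN),\alpha^T(\cN)\}. \label{Eq:old}
\end{align}
Whether it is non-trivial for every channel with $\eta_{\tr}(\cN)<1$ was left there as the main open question.

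George, Hirche, Nuradha and Wilde~\cite{ghnw} then studied further variants, among them the stronger induced Doeblin coefficient. Delsol, Fawzi, Kochanowski and Ramachandran~\cite{dfkr} showed that even this variant can miss strict contraction, and that deciding $\eta_{\tr}(\cN)=1$ is NP-hard. They also gave an SDP hierarchy with additive error $\mathrm{poly}(d,b)/\sqrt k$ at level $k$, where $d$ and $b$ are the input and output dimensions. The best guarantee we know of is due to Ta and Tran~\cite{tatran}. Level $k$ of their sum-of-squares hierarchy overestimates $\eta_{\tr}$ by a factor of at most $\min\{1+d/k,\,1+O(d^2/k^2)\}$. At any constant level this is a loss of order $d$. Furthermore, these error estimates certify strict contraction only at a level that diverges as $\eta_{\tr}\to1$.

Here we define coefficients $\alpha_k(\cN)$ that follow Equation~\eqref{Eq:Dobrushin} and minorize just two outputs at a time. Each is an SDP, of polynomial size for fixed $k$. For all finite-dimensional channels they satisfy
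\begin{align}
\eta_{\tr}(\cN)\le1-\alpha_k(\cN)\le1-\max\{\alpha^H(\cN),\alpha^T(\cN)\},
\end{align}
and we prove two converses. First, we have
\begin{align}
1-\alpha_1(\cN)\le\sqrt{8(d+1)}\;\eta_{\tr}(\cN),
\end{align}
whereas Equation~\eqref{Eq:old} can lose a factor $(d^2+d-2)/2$. For $k\le d$ the factor is $O(\sqrt{d/k})$. Second, if $k\ge d$ or $k>(b+1)^2/4$, then
\begin{align}
\alpha_k(\cN)>0\iff\eta_{\tr}(\cN)<1.
\end{align}
So, as soon as either dimension is bounded, a single SDP of polynomial size has the property asked for in~\cite{hirche}. The programs can be seen as restrictions of those in~\cite{tatran}, and both converses carry over to that hierarchy. We do not improve its rate for $k\gg d$.

Several ideas in the proofs come from elsewhere. Fixing one vector at random and treating the rest with a Grothendieck inequality is the approach of Khot and Naor~\cite{khotnaor} to cubic optimization. It was turned into sum-of-squares certificates in~\cite{hkpt}. For algorithms based on the noncommutative inequality see~\cite{nrv}, and for a related $\sqrt d$ factor in the matrix cube problem see~\cite{bentaln}. Nullstellensatz certificates for subspaces without product vectors were developed in~\cite{jlv,djl}, where~\cite[Theorem 1.10]{djl} shows that degree $d$ suffices. Our second converse turns such certificates into contraction bounds, makes them quantitative, and gives a degree that depends on the output dimension alone.

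Section~\ref{Sec:background} collects the tools. Section~\ref{Sec:pairwise} introduces the coefficients and proves the first converse, and Section~\ref{Sec:detect} proves the second. Consequences follow in Section~\ref{Sec:applications} and open problems in Section~\ref{Sec:conclusions}.

\section{Background and definitions}\label{Sec:background}

Throughout, $\cN$ is a channel from $A=\CC^d$ to $B=\CC^b$ with $d\ge2$. The letters $\psi,\phi$ denote unit vectors in $A$, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. By~\cite{ruskai}, the trace distance contraction coefficient is
\begin{align}
\eta:=\eta_{\tr}(\cN)=\sup_{\rho\ne\sigma}\frac{\|\cN(\rho)-\cN(\sigma)\|_1}{\|\rho-\sigma\|_1}
=\max_{\psi,\phi}\tfrac12\|\cN(\psi\psi^*)-\cN(\phi\phi^*)\|_1 .
\end{align}
For the $f$-divergences of~\cite{ht}, which include the relative entropy, it is shown there that $\eta_f(\cN)\le\eta$. Taking positive and negative parts and adding the same multiple of $I$ to both, we can write, for any states $\rho,\sigma$,
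\begin{align}
\cN(\rho)-\cN(\sigma)=Y_+-Y_-,\qquad Y_\pm\ge0,\quad\tr Y_\pm=\eta. \label{Eq:Jordan}
\end{align}

The coefficient $\alpha^H(\cN)$ is the largest $\tr X$ over hermitian $X$ such that $\cN-X\tr(\cdot)$ is completely positive (CP). Requiring $X\ge0$ gives $\alpha(\cN)$. With the transpose map $T$, we have $\alpha^T(\cN)=\alpha(T\circ\cN)$, which is $-\infty$ if $T\circ\cN$ is not CP. The induced coefficient $\alpha_I(\cN)$ of~\cite{ghnw} only requires $X\le\cN(\rho)$ for all states $\rho$. A map is \emph{decomposable} if it equals $\mathcal P+T\circ\mathcal Q$ with $\mathcal P,\mathcal Q$ CP. We write $J$ for the normalized Choi operator.

Let $D_k=\binom{d+k-1}{k}$ be the dimension of the symmetric subspace $\Sym^kA$. For a Haar random unit vector $g\in A$, the operator $D_k\,\EE(gg^*)^{\otimes k}$ is the projector onto $\Sym^kA$. Hence
\begin{align}
\EE|g^*\psi|^{2k}=\frac1{D_k},\qquad
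\EE\big[|g^*\psi|^{2k}gg^*\big]=\frac{I+k\psi\psi^*}{D_k(d+k)}. \label{Eq:Haar}
\end{align}
By Carath\'eodory's theorem, some finitely supported distribution has the same value of $\EE(gg^*)^{\otimes(k+1)}$. We use it in Section~\ref{Sec:guarantee}, so all averages there are finite sums.

The two main tools are the noncommutative little Grothendieck inequality and Skoda's division theorem.

\begin{proposition}[\cite{haagerup}]\label{Prop:Haagerup}
Let $u$ be a linear map from the $b\times b$ matrices to a Hilbert space, with $|u(x)|\le\ell\|x\|_\infty$. Then there are states $\rho_1,\rho_2$ such that $|u(x)|^2\le\ell^2(\tr\rho_1x^*x+\tr\rho_2xx^*)$ for all $x$.
\end{proposition}

\begin{proposition}[Theorem 1,~\cite{skoda}]\label{Prop:Skoda}
Let $p=(p_1,\dots,p_m)$ and $q$ be entire functions on $\CC^n$, with $m>n$ and $\int|q|^2|p|^{-2(n+2)}<\infty$. Then $q=\sum_ip_ih_i$ with entire $h_i$ that satisfy
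\begin{align}
\int|h|^2|p|^{-2(n+1)}\le(n+1)\int|q|^2|p|^{-2(n+2)}.
\end{align}
\end{proposition}
This is the case of Skoda's theorem with zero weight and exponent parameter $(n+1)/n$.

\section{Pairwise Doeblin coefficients}\label{Sec:pairwise}

Fix $k\ge1$ and let $\cS_k=\Sym^kA\otimes\Sym^kA$. For $\xi=\psi^{\otimes k}\otimes\phi^{\otimes k}$, the projectors $\xi\xi^*$ span all operators on $\cS_k$, so a linear map is determined by its values on them. Keeping one tensor factor and applying $\cN$ gives two channels from $\cS_k$ to $B$ with
\begin{align}
\cN_1(\xi\xi^*)=\cN(\psi\psi^*),\qquad\cN_2(\xi\xi^*)=\cN(\phi\phi^*).
\end{align}
We define the \emph{pairwise Doeblin coefficient} of level $k$ as
\begin{align}
\alpha_k(\cN):=\max\{c:\exists\cX\text{ s.t. }\tr\cX(\cdot)=c\tr(\cdot),\ \cN_1-\cX\text{ and }\cN_2-\cX\text{ decomposable}\}.
\end{align}
The usual Doeblin condition is the case in which $\cX$ ignores its input. Taking $\cX=0$ shows $\alpha_k\ge0$. The following expression is the one we will use most.

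\begin{lemma}\label{Lem:criterion}
The number $1-\alpha_k(\cN)$ is the least $t$ for which there are decomposable maps $\cF_\pm$ with
\begin{align}
\cN_1-\cN_2=\cF_+-\cF_-,\qquad \tr(\cF_++\cF_-)(\omega)\le2t\quad\text{for all states $\omega$ on $\cS_k$}.
\end{align}
One may also require $\tr\cF_\pm(\omega)=t$ for all states $\omega$.
\end{lemma}
\begin{proof}
A feasible $\cX$ gives $\cF_+=\cN_1-\cX$ and $\cF_-=\cN_2-\cX$ with $t=1-c$. Conversely, the first condition implies $\tr\cF_+(\cdot)=\tr\cF_-(\cdot)$. So $t\tr(\cdot)-\tr\cF_+(\cdot)$ is a positive functional, and its product with $I/b$ is a CP map. Add this map to both $\cF_\pm$ and set $\cX=\cN_1-\cF_+$.
\end{proof}

\begin{corollary}
The value $1-\alpha_k(\cN)$ is given by the following SDP over matrices of size $D_k^2b$,
\begin{align}
\min\Big\{t:\ P_\pm,Q_\pm\ge0,\ \ J(\cN_1-\cN_2)=P_++Q_+^{T_B}-P_--Q_-^{T_B},\ \ \tr_B(P_++Q_+)=\frac{tI}{D_k^2}\Big\}.
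\end{align}
\end{corollary}
\begin{proof}
Write Lemma~\ref{Lem:criterion} in terms of Choi operators. The minimum is attained by compactness.
\end{proof}

\begin{corollary}\label{Cor:dominate}
For every channel $\cN$ and every $k\ge1$, we have
\begin{align}
\eta_f(\cN)\le\eta_{\tr}(\cN)\le1-\alpha_{k+1}(\cN)\le1-\alpha_k(\cN)\le1-\max\{\alpha^H(\cN),\alpha^T(\cN)\}.
\end{align}
\end{corollary}
\begin{proof}
By Lemma~\ref{Lem:criterion}, at any level the operator $\cN(\psi\psi^*)-\cN(\phi\phi^*)$ is a difference of two positive operators of trace $1-\alpha_k$. This gives the second inequality. The third follows by composing $\cX$ with a partial trace. For the last, take $\cX=X\tr(\cdot)$ if $X$ is feasible for $\alpha^H$, and $\cX=X^T\tr(\cdot)$ if $X$ is feasible for $\alpha^T$.
\end{proof}

It helps to view decomposable maps as sums of squares. Call a matrix $R(\psi,\phi)$ with $b$ rows a \emph{form} if its entries are linear in $\xi$, and call its entrywise conjugate a \emph{conjugate form}. By the Kraus representation, $\cF$ is decomposable exactly if $\cF(\xi\xi^*)$ is a finite sum of terms $RR^*$, where each $R$ is a form or a conjugate form. Matrices of degree $k$ in only one of the two vectors may be used as well, since $|\psi^{\otimes k}|^2=|\phi^{\otimes k}|^2=1$. The trace condition in Lemma~\ref{Lem:criterion} holds if $2t-\tr(\cF_++\cF_-)(\xi\xi^*)$ is a sum of squared moduli of linear functions of $\xi$.

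\subsection{Examples}

We begin with a channel that separates the new bound from the earlier ones. For $\kappa=1/(d^2+d-2)$, let
\begin{align}
\cW(\rho)=(1+2\kappa)\frac Id\tr\rho-\kappa(\rho+\rho^T).
\end{align}
Its unnormalized Choi operator is $\kappa[(d+1)I-\Gamma\Gamma^*-F]$, where $\Gamma=\sum_i|ii\rangle$ and $F$ is the swap. This operator is positive and annihilates $\Gamma$. Testing the Doeblin constraint on $\Gamma$ gives $\tr X\le0$. As $T\circ\cW=\cW$, we get $\alpha^H(\cW)=\alpha^T(\cW)=0$.

On the other hand, Lemma~\ref{Lem:criterion} applies with $\cF_+(\xi\xi^*)=\kappa(\phi\phi^*+(\phi\phi^*)^T)$ and the same expression in $\psi$ for $\cF_-$. Two real orthogonal inputs attain the resulting bound, so
\begin{align}
1-\alpha_1(\cW)=\eta_{\tr}(\cW)=\frac{2}{d^2+d-2}.
\end{align}
Equation~\eqref{Eq:old} is therefore trivial for $\cW$, already for $d=2$. For the induced coefficient, $X\le\cW(|i\rangle\langle i|)$ implies $X_{ii}\le(1+2\kappa)/d-2\kappa$. Summing over $i$ gives $1-\alpha_I(\cW)\ge(d-1)\,\eta_{\tr}(\cW)$.

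The first level is also exact for every classical-quantum channel $\cN(\rho)=\sum_x\langle x|\rho|x\rangle\rho_x$. To see this, apply Equation~\eqref{Eq:Jordan} to each term of
\begin{align}
\cN(\psi\psi^*)-\cN(\phi\phi^*)=\sum_{x,y}|\psi_x|^2|\phi_y|^2(\rho_x-\rho_y).
\end{align}
The same holds for $d=b=2$. If $\Lambda\neq0$ is the Bloch matrix of $\cN$, then $\eta=\|\Lambda\|_\infty$. The unital trace-preserving map $\mathcal P$ with Bloch matrix $\Lambda/\eta$ is positive, and so decomposable~\cite{stormer}. We can then use $\eta\mathcal P(\psi\psi^*)$ and $\eta\mathcal P(\phi\phi^*)$ in Lemma~\ref{Lem:criterion}.

\subsection{A multiplicative guarantee}\label{Sec:guarantee}

For general channels, we need a way to produce CP and transposed CP terms from a bound on the trace norm. The dual of Proposition~\ref{Prop:Haagerup} provides it.

\begin{lemma}\label{Lem:split}
Let $L$ be a linear map from a finite-dimensional Hilbert space to the $b\times b$ matrices, with $\|L(w)\|_1\le\ell|w|$. Then there are states $\rho_1,\rho_2$ and linear maps $Q_1,Q_2$ with
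\begin{align}
L(w)=\rho_1^{1/2}Q_1(w)+Q_2(w)\rho_2^{1/2},\qquad\|Q_1(w)\|_2^2+\|Q_2(w)\|_2^2\le\ell^2|w|^2.
\end{align}
\end{lemma}
\begin{proof}
Apply Proposition~\ref{Prop:Haagerup} to the map that sends $x$ to the functional $w\mapsto\tr xL(w)$. This gives
\begin{align}
|\tr xL(w)|\le\ell|w|\big(\|x\rho_1^{1/2}\|_2^2+\|\rho_2^{1/2}x\|_2^2\big)^{1/2}.
\end{align}
Hence $(x\rho_1^{1/2},\rho_2^{1/2}x)\mapsto\tr xL(w)$ is a well-defined functional of norm at most $\ell|w|$ on a subspace of the pairs of matrices. Extend it by zero on the orthogonal complement and write it as $(y_1,y_2)\mapsto\tr y_1Q_1(w)+\tr y_2Q_2(w)$. The extension is linear in $w$ and has the same norm.
\end{proof}

\begin{theorem}\label{Thm:ratio}
For every channel $\cN$ from $\CC^d$ to $\CC^b$ and every $k\ge1$, we have
\begin{align}
1-\alpha_k(\cN)\le\min\left\{\frac{d+k}{d}\sqrt{\frac{8(d-1)}{k}},\ \ 1+\frac dk,\ \ 1+b^2\sqrt{\frac2k}\right\}\eta_{\tr}(\cN).
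\end{align}
In particular, $1-\alpha_1(\cN)\le\sqrt{8(d+1)}\,\eta_{\tr}(\cN)$.
\end{theorem}
\begin{proof}
If $\eta=0$, then $\cN_1=\cN_2$ and $\alpha_k=1$. We therefore assume $\eta>0$.

We start with the first bound. For the random vector $g$, put $a=g^*\psi$ and $w=\psi-ag$. Both are linear in $\psi$, and $w\perp g$. Consider
\begin{align}
Z_g=|a|^{2k-2}\big(\bar a\,wg^*+a\,gw^*\big).
\end{align}
Equation~\eqref{Eq:Haar} at level $k-1$ gives $\EE[|a|^{2k-2}ag]=\psi/D_k$. Using it again at level $k$, we find
\begin{align}
\EE Z_g=\frac2{D_k}\Big(\psi\psi^*-\frac{I+k\psi\psi^*}{d+k}\Big)=\frac1C\Big(\psi\psi^*-\frac Id\Big),\qquad C:=\frac{D_k(d+k)}{2d}. \label{Eq:EZ}
\end{align}

Now fix $g$. For a unit vector $v\perp g$, we have $vg^*=\frac12(H_1+iH_2)$, where each $H_j$ is a difference of two pure states. So $\|\cN(vg^*)\|_1\le2\eta|v|$ on $g^\perp$, and Lemma~\ref{Lem:split} applies with $\ell=2\eta$. With the resulting $\rho_j$ and $Q_j$, which depend on $g$, define
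\begin{align}
R_1=\bar a^k\rho_1^{1/2},\quad S_1=\bar a^{k-1}Q_1(w)^*,\qquad R_2=a^k\rho_2^{1/2},\quad S_2=a^{k-1}Q_2(w).
\end{align}
Here $R_2,S_2$ are forms and $R_1,S_1$ are conjugate forms of degree $k$ in $\psi$. We have $|a|^{2k-2}\bar a\,\cN(wg^*)=R_1S_1^*+S_2R_2^*$, and hence
\begin{align}
\cN(Z_g)=\sum_{j=1}^2\big(R_jS_j^*+S_jR_j^*\big).
\end{align}
For $\lambda>0$, set
\begin{align}
G_\pm(\psi)=\frac C2\,\EE\sum_{j=1}^2(\lambda R_j\pm\lambda^{-1}S_j)(\lambda R_j\pm\lambda^{-1}S_j)^*.
\end{align}
By Equation~\eqref{Eq:EZ}, $G_+(\psi)-G_-(\psi)=\cN(\psi\psi^*)-\cN(I/d)$. Furthermore,
\begin{align}
\tr(G_++G_-)(\psi)
&=C\,\EE\Big[2\lambda^2|a|^{2k}+\lambda^{-2}|a|^{2k-2}\big(\|Q_1(w)\|_2^2+\|Q_2(w)\|_2^2\big)\Big]\\
&\le C\,\EE\Big[2\lambda^2|a|^{2k}+4\eta^2\lambda^{-2}|a|^{2k-2}|w|^2\Big]\\
&=\frac{d+k}{2d}\Big(2\lambda^2+\frac{4\eta^2(d-1)}{k\lambda^2}\Big)=:t.
\end{align}
The last line uses $|w|^2=1-|a|^2$ and $D_{k-1}^{-1}-D_k^{-1}=(d-1)/(kD_k)$. The gap in the inequality is an average of $|a^{k-1}|^2$ times a positive semidefinite hermitian form in $w$. It is therefore a sum of squared moduli of degree $k$ polynomials. Lemma~\ref{Lem:criterion} now applies with
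\begin{align}
\cF_+(\xi\xi^*)=G_+(\psi)+G_-(\phi),\qquad\cF_-(\xi\xi^*)=G_-(\psi)+G_+(\phi),
\end{align}
and gives $1-\alpha_k\le t$. Minimizing over $\lambda$ yields the first bound. The statement for $k=1$ follows from $(d+1)(d-1)\le d^2$.

The second bound is a measure-and-prepare argument, which also underlies the same factor in~\cite{tatran}. With an independent copy $h$ of $g$, Equation~\eqref{Eq:Haar} gives
\begin{align}
\cN(\psi\psi^*)-\cN(\phi\phi^*)=\frac{d+k}{k}D_k^2\,\EE\big[|g^*\psi|^{2k}|h^*\phi|^{2k}\,\cN(gg^*-hh^*)\big].
\end{align}
Insert Equation~\eqref{Eq:Jordan} in each term and apply Lemma~\ref{Lem:criterion}. The third bound is proven in Appendix~\ref{App:output}.
\end{proof}

For $k\le d$, the first bound has the right order.

\begin{proposition}\label{Prop:tight}
If $d$ is a power of two, there is a channel with input dimension $d$ and $\eta>0$ such that $1-\alpha_k\ge\sqrt{d/(12k)}\,\eta$ for all $k\geq1$.
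\end{proposition}
\begin{proof}
See Appendix~\ref{App:examples}.
\end{proof}

\section{Detecting strict contraction}\label{Sec:detect}

Theorem~\ref{Thm:ratio} says little when $\eta$ is very close to one. In that regime we use the fact that $\eta=1$ is an algebraic condition. Let $K_1,\dots,K_e$ be Kraus operators of $\cN$, padded with zeros so that $e\ge\max\{b,d\}$. For $u,v\in\CC^d$, define the bilinear polynomials
\begin{align}
p_{ij}(u,v)=v^TK_j^*K_iu,\qquad\text{so that}\qquad|p(u,v)|^2=\tr\big[\cN(uu^*)\,\cN(\bar v\bar v^*)\big]. \label{Eq:p}
\end{align}
Thus $\eta<1$ exactly if the $p_{ij}$ have no common zero with $u\ne0$ and $v\ne0$. Let $\Theta_k:\cS_k\to\CC^{e^2}\otimes\cS_{k-1}$ be the linear map with
\begin{align}
\Theta_k(u^{\otimes k}\otimes v^{\otimes k})=p(u,v)\otimes u^{\otimes(k-1)}\otimes v^{\otimes(k-1)},
\end{align}
and let $\sigma_k=\min_{|z|=1}|\Theta_kz|$. The transpose of $\Theta_k$ sends a family of polynomials $h_{ij}$ of bidegree $(k-1,k-1)$ to $\sum p_{ij}h_{ij}$. Hence $\sigma_k>0$ exactly if the ideal generated by the $p_{ij}$ contains every polynomial of bidegree $(k,k)$. This number controls the pairwise coefficient.

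\begin{lemma}\label{Lem:sigma}
We have $\alpha_k(\cN)\ge\sigma_k^2/(2D_k^2)$.
\end{lemma}
\begin{proof}
Let $t=\frac12\|\cN_1-\cN_2\|_\diamond$. By~\cite[Section 4]{watrous}, there is a CP map $\cF_+$ such that $\cF_-=\cF_+-(\cN_1-\cN_2)$ is CP and $\tr\cF_+(\omega)\le t$ for all states $\omega$. Lemma~\ref{Lem:criterion} gives $1-\alpha_k\le t$.

Take a pure input that attains the diamond norm, and let $\omega$ be its marginal on $\cS_k$. If $L_m$ and $L'_n$ are Kraus operators of $\cN_1$ and $\cN_2$, the root fidelity of the two outputs is the trace norm of the matrix
\begin{align}
O(\omega)=\big(\tr[L_n'^*L_m\,\omega]\big)_{n,m}.
\end{align}
Choose the Kraus operators that apply some $K_i$ to the retained factor and a basis bra to all other factors. For $\omega=\xi\xi^*$, the entries of $O(\omega)$ are then the entries of the tensor
\begin{align}
p(\psi,\bar\phi)\otimes\psi^{\otimes(k-1)}\otimes\bar\phi^{\otimes(k-1)}\otimes\bar\psi^{\otimes k}\otimes\phi^{\otimes k}.
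\end{align}
These are also the entries of $\Theta_k\,\omega^{\mathrm{pt}}$, where $\omega^{\mathrm{pt}}$ is the partial transpose on the last $k$ factors. By linearity, this identification holds for every $\omega$ on $\cS_k$. Therefore,
\begin{align}
\|O(\omega)\|_1\ge\|O(\omega)\|_2=\|\Theta_k\,\omega^{\mathrm{pt}}\|_2\ge\sigma_k\|\omega\|_2\ge\sigma_k/D_k.
\end{align}
The Fuchs--van de Graaf inequality~\cite{fvdg} gives $t\le(1-\sigma_k^2/D_k^2)^{1/2}\le1-\sigma_k^2/(2D_k^2)$.
\end{proof}

\subsection{A level set by the input dimension}

The use of Skoda's theorem for effective Nullstellensatz bounds goes back to Brownawell~\cite{brownawell}. Here it gives an explicit lower bound on $\sigma_d$.

\begin{theorem}\label{Thm:input}
For every channel $\cN$ from $\CC^d$ to $\CC^b$ and every $k\ge d$, we have
\begin{align}
\Big(\frac{1-\eta_{\tr}(\cN)}{2\sqrt b}\Big)^{4d}\le\alpha_k(\cN)\le1-\eta_{\tr}(\cN).
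\end{align}
\end{theorem}
\begin{proof}
By Corollary~\ref{Cor:dominate}, it suffices to prove the lower bound for $k=d$ and $\eta<1$. Put $\epsilon=(1-\eta)/\sqrt b$. By~\cite{fvdg}, any two output states satisfy
\begin{align}
1\ge\tr\rho\sigma=\|\sqrt\rho\sqrt\sigma\|_2^2\ge\frac1b\|\sqrt\rho\sqrt\sigma\|_1^2\ge\epsilon^2.
\end{align}
We work in the chart $u=(1,x)$, $v=(1,y)$ with $(x,y)\in\CC^{2d-2}$, and write $W=|u|^2|v|^2$. Equation~\eqref{Eq:p} then gives $\epsilon^2W\le|p|^2\le W$.

We need two facts about the weight $W^{-m-d}$. First, monomials are orthogonal for it, and $x^\beta y^\gamma$ has finite norm exactly if $|\beta|,|\gamma|\le m$. So the entire functions of finite norm are precisely those of the form $\langle z,u^{\otimes m}\otimes v^{\otimes m}\rangle$ with $z\in\cS_m$. Second, $W^{-d}$ is proportional to the density of the unitarily invariant measure on the product of the two projective spaces. Hence, with a constant $c_d$ that does not depend on $m$,
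\begin{align}
\int|\langle z,u^{\otimes m}\otimes v^{\otimes m}\rangle|^2\,W^{-m-d}=c_d\,\frac{|z|^2}{D_m^2}. \label{Eq:Bergman}
\end{align}

Take a unit vector $z\in\cS_d$ and let $q=\langle z,u^{\otimes d}\otimes v^{\otimes d}\rangle$. We have $e^2>2d-2$, so Proposition~\ref{Prop:Skoda} applies with $n=2d-2$. It gives $q=\sum p_{ij}h_{ij}$ with
\begin{align}
\int|h|^2W^{-(2d-1)}\le\int|h|^2|p|^{-2(2d-1)}\le(2d-1)\int|q|^2|p|^{-4d}\le\frac{2d-1}{\epsilon^{4d}}\int|q|^2W^{-2d}.
\end{align}
By the two facts above, $h_{ij}=\langle z'_{ij},u^{\otimes(d-1)}\otimes v^{\otimes(d-1)}\rangle$ for some $z'\in\CC^{e^2}\otimes\cS_{d-1}$ with
\begin{align}
|z'|^2\le(2d-1)\,\epsilon^{-4d}\,D_{d-1}^2/D_d^2.
\end{align}
The identity $q=\sum p_{ij}h_{ij}$ says that $\langle z,\cdot\rangle=\langle z',\Theta_d\,\cdot\rangle$. Evaluating it at $z$ gives $|\Theta_dz|\ge1/|z'|$. With Lemma~\ref{Lem:sigma}, we conclude
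\begin{align}
\alpha_d\ge\frac{\epsilon^{4d}}{2(2d-1)D_{d-1}^2}\ge\Big(\frac\epsilon2\Big)^{4d},
\end{align}
where the last step uses $D_{d-1}=\binom{2d-2}{d-1}\le4^{d-1}/\sqrt{2d-1}$.
\end{proof}

The level cannot be lowered by more than a constant factor.

\begin{proposition}\label{Prop:level}
For every even $d\ge8$, there is a channel with input dimension $d$ such that $\eta<1$ and $\alpha_k=0$ for all $k\le d/4-1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{App:examples}.
\end{proof}

\subsection{A level set by the output dimension}

The polynomials $p_{ij}$ are the entries of a product of two matrices with inner dimension $b$. This structure bounds the degree, however many variables there are.

\begin{lemma}\label{Lem:complexes}
If $\eta<1$ and $k>(b+1)^2/4$, then the ideal generated by the $p_{ij}$ contains every polynomial of bidegree $(k,k)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{App:complexes}.
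\end{proof}

\begin{theorem}\label{Thm:detect}
Let $\cN$ be a channel from $\CC^d$ to $\CC^b$, and let $k\ge d$ or $k>(b+1)^2/4$. Then $\alpha_k(\cN)>0$ if and only if $\eta_{\tr}(\cN)<1$.
\end{theorem}
\begin{proof}
If $\alpha_k>0$, then $\eta<1$ by Corollary~\ref{Cor:dominate}. The other direction follows from Theorem~\ref{Thm:input} when $k\ge d$, and from Lemmas~\ref{Lem:sigma} and~\ref{Lem:complexes} when $k>(b+1)^2/4$.
\end{proof}

The matrices in the SDP have size at most $d^{2k}b$. At the smallest level that Theorem~\ref{Thm:detect} allows, this is polynomial in $b$ for fixed $d$ and polynomial in $d$ for fixed $b$.

\section{Applications and Extensions}\label{Sec:applications}

\subsection{Relative entropy}

If $\eta=1$, two orthogonal pure states have orthogonal outputs. The channel then preserves the relative entropy between their mixtures, and the relative entropy contraction coefficient $\eta_D$ equals one. Since also $\eta_D\le\eta$, at the levels of Theorem~\ref{Thm:detect} the bound $\eta_D(\cN)\le1-\alpha_k(\cN)$ is non-trivial exactly when $\eta_D(\cN)<1$.

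\subsection{The sum-of-squares hierarchy}

The level $k$ bound of~\cite{tatran} is $E_k(\cN)=\inf(2\gamma-1)$. The infimum is over $\gamma$ and matrix polynomials $Y(\psi,\phi)$ such that $Y-\frac12\cN(\psi\psi^*)$, $Y-\frac12\cN(\phi\phi^*)$ and $\gamma-\tr Y$ are sums of squares on the unit spheres. The factors may have degree at most $k$ in the real coordinates of each vector. Forms and conjugate forms are such factors. Given an optimal $\cX$, we can hence take
\begin{align}
Y=\tfrac12\big(\cN(\psi\psi^*)+\cN(\phi\phi^*)-\cX(\xi\xi^*)\big),\qquad\gamma=1-\tfrac12\alpha_k(\cN).
\end{align}
This shows $\eta\le E_k\le1-\alpha_k$. Theorems~\ref{Thm:ratio}, \ref{Thm:input} and~\ref{Thm:detect} therefore also hold with $1-E_k$ in place of $\alpha_k$.

\subsection{Tensor norms}

Improving the exponent $\frac12$ in Theorem~\ref{Thm:ratio} by any efficient method would have wider consequences. A real $n\times n\times n$ tensor with slices $T_i$ has spectral norm $\nu=\max_{|x|=1}\|\sum_ix_iT_i\|_\infty$. Put
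\begin{align}
H_i=\begin{pmatrix}0&T_i\\T_i^T&0\end{pmatrix},\qquad H_s=\sum_is_iH_i,
\end{align}
where $s$ is drawn from a four-wise independent family of $O(n^2)$ sign vectors. Rescale so that all $\|H_s\|_\infty\le1$. Consider the channel that outputs $s$ together with the outcome of the measurement $\frac12(I\pm H_s)$. With $h(\psi)=(\psi^*H_i\psi)_i$, it has
\begin{align}
\eta=\max_{\psi,\phi}\tfrac12\,\EE\,|s\cdot(h(\psi)-h(\phi))|.
\end{align}
We have $\max_\psi|h(\psi)|=\nu$, and negating the second half of $\psi$ negates $h(\psi)$. The second and fourth moments of $s\cdot h$ then give $\nu/\sqrt3\le\eta\le\nu$. A polynomial-time approximation of $\eta$ within $O(d^{1/2-c})$ would thus approximate $\nu$ within $O(n^{1/2-c})$. The best factor known for that problem is $\sqrt n$ up to logarithms, see the discussion in~\cite{thz}.

\section{Conclusions}\label{Sec:conclusions}

Letting the minorizing term depend on the pair of inputs turns the Doeblin bound into a two-sided estimate of the trace distance contraction coefficient. One copy of each input gives a polynomial-size SDP that loses a factor $O(\sqrt d)$, where the earlier Doeblin bounds can lose order $d^2$. A number of copies that depends on only one of the two dimensions detects all strictly contractive channels.

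Some questions remain. Propositions~\ref{Prop:tight} and~\ref{Prop:level} concern our sequence of programs, and they do not rule out better bounds of another kind. We do not know whether the level $(b+1)^2/4$ or the exponent $4d$ in Theorem~\ref{Thm:input} has the right order. Finally, Theorem~\ref{Thm:ratio} is specific to the trace distance. An SDP with a comparable multiplicative guarantee for the relative entropy would be of interest.

\appendices

\section{Proof of the third bound in Theorem~\ref{Thm:ratio}}\label{App:output}

\begin{proof}
We use a randomized unbiased estimator, in the spirit of~\cite{hkp}. Let $Z$ be drawn uniformly from the $2b^2$ matrices $\frac12(U+U^*)$ and $\frac1{2i}(U-U^*)$, where $U$ runs over the Weyl unitaries on $B$. Then $\|Z\|_\infty\le1$ and $\EE\|Z\|_2^2=b/2$. Orthogonality of the Weyl unitaries gives $\EE[Z\tr ZH]=H/(2b)$ for hermitian $H$.

On $A\otimes A$, draw $Z$ and measure the observable $\cN^*(Z)\otimes I-I\otimes\cN^*(Z)$. The outcome $r$ is a difference of two eigenvalues of $\cN^*(Z)$, so $|r|\le2\eta$. Report the matrix $Y=2b\,rZ$. For any state with marginals $\omega_1,\omega_2$, we have
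\begin{align}
\EE Y=\cN(\omega_1)-\cN(\omega_2),\qquad\|\EE Y\|_1\le2\eta,\qquad\EE\|Y\|_2^2\le8b^3\eta^2. \label{Eq:estimator}
\end{align}

Given a state $\omega$ on $\cS_k$, perform this measurement successively on the pairs of factors $(j,k+j)$ for $j=1,\dots,k$. Let $\bar Y$ be the average report. Equation~\eqref{Eq:estimator} holds in each round conditionally on the earlier ones. So $\bar Y$ is an average of conditional means of trace norm at most $2\eta$, plus an average $\bar M$ of martingale differences with $\EE\|\bar M\|_2^2\le8b^3\eta^2/k$. As $\|\cdot\|_1\le\sqrt b\,\|\cdot\|_2$, we obtain
\begin{align}
\EE\|\bar Y\|_1\le2\big(1+b^2\sqrt{2/k}\big)\eta.
\end{align}
Let $\cF_\pm(\omega)$ be the expected positive and negative parts of $\bar Y$. These are measure-and-prepare maps, hence CP, and their difference is $\cN_1-\cN_2$. Lemma~\ref{Lem:criterion} completes the proof.
\end{proof}

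\section{Proof of Lemma~\ref{Lem:complexes}}\label{App:complexes}

\begin{proof}
The argument follows the geometric technique of Kempf and Weyman~\cite{weyman}, applied to the variety of complexes.

\emph{Step 1: Reformulation.} Let $\mathsf S$ be the bigraded polynomial ring in the entries of a $b\times e$ matrix $M$ and an $e\times b$ matrix $M'$. Let $\sR$ be its quotient by the ideal generated by the entries of $M'M$. Let $M(u)$ have columns $K_iu$, and let $M'(v)$ have rows $v^TK_j^*$. Both maps are linear and injective, and the entries of $M'(v)M(u)$ are the $p_{ij}(u,v)$.

Let $W_1$ be the space of linear forms in $M$ that vanish on all $M(u)$, and define $W_2$ likewise for $M'$. For a bigraded $\mathsf S$-module $\mathsf E$, write $H_i(\mathsf E)$ for the bidegree $(k,k)$ part of its $i$-th Koszul homology with respect to $W_1\oplus W_2$. Then $H_0(\sR)$ is the bidegree $(k,k)$ part of $\CC[u,v]/(p_{ij})$. Our goal is $H_0(\sR)=0$.

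\emph{Step 2: An exact sequence.} We use the following result of De Concini and Strickland~\cite{dcs}, see also~\cite[Section 3]{cw}. As a representation of $GL_e\times GL_b\times GL_e$, the ring $\sR$ is the multiplicity-free sum
\begin{align}
\sR=\bigoplus_{\ell(\lambda)+\ell(\mu)\le b}\sR^{\lambda\mu},\qquad \sR^{\lambda\mu}=S_\lambda\CC^e\otimes V_{\mu,\lambda}\otimes S_\mu(\CC^e)^*.
\end{align}
Here $\lambda,\mu$ are partitions, $\ell$ counts their parts, and $S_\lambda$ is the Schur functor. The space $V_{\mu,\lambda}$ is the irreducible representation of $GL_b$ with highest weight $(\mu_1,\mu_2,\dots,-\lambda_2,-\lambda_1)$.

For $s+t\le b$, let $F_{s,t}$ be the variety of flags $U\subseteq U'\subseteq B$ with $\dim U=s$ and $\dim B/U'=t$. On it, consider the vector bundles $\cV_1=\Hom(\CC^e,U)^*$ and $\cV_2=\Hom(B/U',\CC^e)^*$. By the Cauchy formula, $\Sym\cV_1\otimes\Sym\cV_2$ is the sum of the bundles
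\begin{align}
S_\lambda\CC^e\otimes\big(S_\lambda U^*\otimes S_\mu(B/U')\big)\otimes S_\mu(\CC^e)^*,\qquad\ell(\lambda)\le s,\quad\ell(\mu)\le t.
\end{align}
By the Borel--Weil--Bott theorem~\cite[Chapter 4]{weyman}, the middle factor has no higher cohomology, and its space of sections is $V_{\mu,\lambda}$. Let $\sR_{s,t}$ be the ring of sections of $\Sym\cV_1\otimes\Sym\cV_2$.

Restriction of functions gives an equivariant ring homomorphism $\sR\to\sR_{s,t}$. Its image generates the bundle at every point, so by irreducibility it is onto. Thus $\sR_{s,t}$ is the quotient of $\sR$ that keeps exactly the summands with $\ell(\lambda)\le s$ and $\ell(\mu)\le t$. We obtain a sequence of $\mathsf S$-modules
\begin{align}
0\to\sR\to\bigoplus_{s=0}^{b}\sR_{s,b-s}\to\bigoplus_{s=0}^{b-1}\sR_{s,b-s-1}\to0, \label{Eq:MV}
\end{align}
where the last nonzero map is $(r_s)_s\mapsto(r_s-r_{s+1})_s$. The summand $\sR^{\lambda\mu}$ occurs in the middle term for $\ell(\lambda)\le s\le b-\ell(\mu)$, and in the last term for $\ell(\lambda)\le s<b-\ell(\mu)$. On each summand, the sequence is therefore the augmented cochain complex of a path. Hence it is exact.

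\emph{Step 3: Vanishing.} We claim that
\begin{align}
H_i(\sR_{s,t})=0\qquad\text{whenever}\qquad k-i>\dim F_{s,t}. \label{Eq:vanish}
\end{align}
Restriction of linear forms gives bundle maps $W_j\to\cV_j$ for $j=1,2$, where $W_j$ is viewed as a trivial bundle. At each flag, at least one of them is onto. Otherwise there would be $u,v\ne0$ such that $M(u)$ has range in $U$ and $M'(v)$ vanishes on $U'$. This would give $p(u,v)=0$, which contradicts $\eta<1$.

Let $\cK^j$ be the Koszul complex of bundles with $\Lambda^iW_j\otimes\Sym^{k-i}\cV_j$ in degree $i$, and put $\cK=\cK^1\otimes\cK^2$. The complex of global sections of $\cK$ has homology $H_i(\sR_{s,t})$. Near a flag where $W_j\to\cV_j$ is onto, this map splits as $W_j\cong\cV_j\oplus\mathcal L$. The strands of positive degree in the Koszul complex of the identity of $\cV_j$ are split exact. So, locally, $\cK^j$ is homotopy equivalent to $\Lambda^k\mathcal L$ placed in degree $k$. It follows that the homology sheaves $\mathcal H_m$ of $\cK$ vanish for $m<k$.

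By Step 2, the terms of $\cK$ have no higher cohomology. The hypercohomology spectral sequences then show that $H_i(\sR_{s,t})$ has a filtration by subquotients of the groups $H^{m-i}(F_{s,t},\mathcal H_m)$ with $m\ge k$. These groups vanish when $k-i>\dim F_{s,t}$, which proves Equation~\eqref{Eq:vanish}.

\emph{Step 4: Conclusion.} We have
\begin{align}
\dim F_{s,b-s}=s(b-s),\qquad\dim F_{s,b-s-1}=(s+1)(b-s)-1\le\tfrac14(b+1)^2-1.
\end{align}
For $k>(b+1)^2/4$, Equation~\eqref{Eq:vanish} thus gives $H_0(\sR_{s,b-s})=0$ and $H_1(\sR_{s,b-s-1})=0$ for all $s$. The long exact sequence of Equation~\eqref{Eq:MV} yields $H_0(\sR)=0$.
\end{proof}

\section{Examples for optimality}\label{App:examples}

\subsection{The approximation factor}

\begin{proof}[Proof of Proposition~\ref{Prop:tight}]
Let $\cN$ draw one of the $d^2-1$ non-identity Pauli operators $P$ uniformly, measure it, and output $P$ together with the result. This channel is not constant, so $\eta>0$. Since $\sum_P(\tr PH)^2\le d\|H\|_2^2$ for hermitian $H$, we have
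\begin{align}
\eta=\max_{\psi,\phi}\tfrac12\,\EE_P|\tr P(\psi\psi^*-\phi\phi^*)|\le\frac12\sqrt{\frac{2d}{d^2-1}}\le\frac1{\sqrt d}.
\end{align}

Let $H_P$ be the restriction of $\frac1k\sum_{j=1}^k(P_j-P_{k+j})$ to $\cS_k$, where $P_j$ acts on factor $j$. The adjoint of $\cN_1-\cN_2$ sends the projector onto the output $(P,\pm)$ to $\pm H_P/(2(d^2-1))$. Take $\cF_\pm$ as in Lemma~\ref{Lem:criterion} with $t=1-\alpha_k$. Each of their adjoints sends the output projectors to positive operators that sum to $tI$. The triangle inequality gives
\begin{align}
2tD_k^2\ge\EE_P\|H_P\|_1.
\end{align}

A uniformly random eigenvalue of $H_P$ equals $\frac2k(n-n')$ with independent and identically distributed $n,n'$. Here $n$ counts the results $+1$ when $P$ is measured on each factor of the state $\EE(gg^*)^{\otimes k}$, with $g$ Haar random. Given $g$, it is binomial with a parameter $\theta$ that has mean $\frac12$. The function $\theta\mapsto\EE|\mathrm{Bin}(k,\theta)-k/2|$ is the Bernstein polynomial of a convex function, and hence convex. Using Jensen's inequality twice and then Khintchine's inequality with constant $1/\sqrt3$, we get
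\begin{align}
t\ge\frac1k\EE|n-n'|\ge\frac1k\EE\Big|n-\frac k2\Big|\ge\frac1k\EE\Big|\mathrm{Bin}\big(k,\tfrac12\big)-\frac k2\Big|\ge\frac1{\sqrt{12k}}.
\end{align}
Together with $\eta\le1/\sqrt d$, this proves the claim.
\end{proof}

\subsection{The level needed for detection}

\begin{proof}[Proof of Proposition~\ref{Prop:level}]
Let $n=d-1$, which is odd, and write $\Sigma(x)=\sum_ix_i$ for $x\in\{\pm1\}^n$. Grigoriev~\cite{grigoriev} and Laurent~\cite{laurent} constructed a linear functional $\tilde\EE$ on the functions of degree at most $n-1$ on $\{\pm1\}^n$ with
\begin{align}
\tilde\EE1=1,\qquad\tilde\EE\,\Sigma^2=0,\qquad\tilde\EE|q|^2\ge0\quad\text{whenever }\deg q\le\tfrac{n-1}2.
\end{align}
By the Cauchy--Schwarz inequality, $\tilde\EE[\Sigma q]=0$ for all such $q$.

Write inputs as $\psi=(a,u)\in\CC\oplus\CC^n$. Let $\cM_1$ be the measurement with outcomes $(i,\pm)$ and probabilities $\frac12|a/\sqrt n\pm u_i|^2$. Let $\gamma_1,\dots,\gamma_n$ be anticommuting hermitian unitaries on $\CC^{2^n}$ whose ordered products are linearly independent. Put $\gamma(u)=\sum_iu_i\gamma_i$ and define the channel
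\begin{align}
\cM_2(\psi\psi^*)=2^{-n}\,(aI+\gamma(u))(aI+\gamma(u))^*.
\end{align}
Let $\cM=\frac12\cM_1\oplus\frac12\cM_2$, with output dimension $b$. With the projector $\Pi$ onto $\{(a,u):\sum_iu_i=0\}$, our channel is
\begin{align}
\cN(\rho)=\cM(\Pi\rho\Pi)+\tr[(I-\Pi)\rho]\,\frac Ib.
\end{align}

We first show $\eta<1$. Suppose that $\psi=(a,u)$ and $\phi=(\bar a',\bar u')$ have orthogonal outputs. Neither output has full rank, so both vectors lie in the range of $\Pi$. Orthogonality under $\cM_2$ means $(a'I+\gamma(u'))(aI+\gamma(u))=0$. Orthogonality under $\cM_1$ means $(a'/\sqrt n\pm u'_i)(a/\sqrt n\pm u_i)=0$ for both signs. These imply, for all $i,j$,
\begin{align}
a'u+au'=0,\qquad u'_iu_j=u'_ju_i,\qquad u'_iu_i=-aa'/n.
\end{align}
If $a=a'=0$, then $u'$ is a nonzero multiple of $u$, and the last equation forces $u=0$, a contradiction. Otherwise the first equation shows that $a$ and $a'$ are both nonzero, and then $u_i^2=a^2/n$ for all $i$. As $n$ is odd, this contradicts $\sum_iu_i=0$.

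Next, for $x\in\{\pm1\}^n$, consider the unit vectors $\psi_\pm=(1,\pm x/\sqrt n)/\sqrt2$. Let $P(x)$ be the projector on the output space that has diagonal entries $\frac12(1\pm x_i)$ at the outcomes $(i,\pm)$ and equals $\frac12(I+\gamma(x)/\sqrt n)$ on the second block. It has degree one in $x$, and
\begin{align}
(I-P)\,\cM(\psi_+\psi_+^*)=0,\qquad P\,\cM(\psi_-\psi_-^*)=0.
\end{align}
The vector $(I-\Pi)\psi_\pm$ is $\Sigma$ times a fixed vector. So $(\cN-\cM)(\psi_\pm\psi_\pm^*)$ is $\Sigma$ times a matrix polynomial of degree one.

Now let $k\le d/4-1$ and let $\cX$ be feasible for $\alpha_k$ with value $c$. Evaluate all maps at $\xi=\psi_+^{\otimes k}\otimes\psi_-^{\otimes k}$, and write $\cN(\psi_\pm\psi_\pm^*)=X+F_\pm$ with $X=\cX(\xi\xi^*)$. Then
\begin{align}
c&=\tr[(I-P)X]+\tr[PX]\\
&=\tr[(I-P)\,\cN(\psi_+\psi_+^*)]+\tr[P\,\cN(\psi_-\psi_-^*)]-\tr[(I-P)F_+]-\tr[PF_-].
\end{align}
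The first two terms are $\Sigma$ times polynomials of degree two, so $\tilde\EE$ annihilates them. The two subtracted terms are sums of expressions $\|(I-P)R\|_2^2$ and $\|PR\|_2^2$, where $R$ has degree at most $2k$ in $x$. Since $2k+1\le(n-1)/2$, the functional $\tilde\EE$ is nonnegative on them. Hence $c\le0$, and $\alpha_k=0$.
\end{proof}

\end{document}
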